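# Polynomial mixing of refreshed zig-zag sampling for every data set under a fixed finite sites model

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the zig-zag process on ranked trees, run with any fixed positive excess flip rate, converges to the finite sites coalescent posterior in time polynomial in the number $n$ of sequences. Nothing is assumed about the data. The mutation model, including the number of sites, is fixed and irreducible. The mutation rate is either known, or has a positive $C^1$ prior density on a compact subinterval of $(0,\infty)$. The relaxation time is at most $An^C$, where $C$ is an absolute constant and only $A$ depends on the model, the prior and the flip rate. For a fixed model and mutation rate, the same method approximates the likelihood of any sample in time $A(n/\varepsilon)^C$.

## 1 Introduction

The zig-zag process [BFR19] is a continuous-time MCMC method whose coordinates travel at constant speeds and reverse direction at random times. Koskela [Kos22] extended it to spaces with discrete and continuous components, and used it to sample genealogies under the coalescent [Kin82]. Large samples proved costly under the finite sites model. With 500 sequences of 20 sites, only five of them distinct, both the zig-zag and Metropolis–Hastings samplers still had a poorly mixed statistic after a day of computation [Kos22, Table 2]. This raises the question of whether adding sequences can create a bottleneck which takes exponentially long to cross.

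Existing theory does not answer it. Polynomial mixing is known for chains on trees without data [Ald00, FT26]. With data, [ŠV11] prove fast mixing of a subtree-prune-regraft chain when sufficiently long sequences are generated on one tree with short branches. In the other direction, [MV06] give data on five leaves for which mixing takes time exponential in the number of sites. Quantitative results for the zig-zag process, such as [ADNR21, EGH+25], use regularity of a potential on Euclidean space. The coalescent posterior lives on superexponentially many orthants, and its gradient is discontinuous and unbounded.

We show that sample size alone cannot cause such a bottleneck. Fix an irreducible mutation model with finitely many types, a regular prior on a compact range of positive mutation rates, and a positive excess flip rate. Then the zig-zag process has relaxation time at most $An^C$ for *every* sample of size $n$. The exponent does not depend on the number of sites or on the mutation rate. To our knowledge, this is the first mixing bound for a phylogenetic posterior which is polynomial in the number of leaves and holds for all data.

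The proof sweeps through a genealogy from the root to the leaves, replacing the part already visited by a tree drawn from an explicit law. The remaining part is never touched, so it does not matter how atypical it is. The explicit law must be close enough to the posterior for every sample that the sweep might meet. Showing this requires a two-sided estimate of coalescent likelihoods which remains valid when some types are rare or absent. Asymptotics at fixed positive type frequencies are in [FH22].

We use several standard tools: the expansion of the likelihood over histories [GT94, SD00], the comb encoding of ranked trees (see [LS13]), multicommodity flows [Sin92], and conductance bounds from overlapping transition kernels [Lov99].

Section 2 defines the sampler and states the main theorem. Section 3 gives an isoperimetric inequality for histories, and Section 4 describes the construction behind it. Section 5 discusses limitations. Proofs are collected in the appendix.

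## 2 Zig-zag for the finite sites model

Let $\mathbb T$ be a set of $K<\infty$ types, and let $P$ be an irreducible stochastic matrix on $\mathbb T$ with stationary law $\nu$. The type of the root has law $\nu$. Mutations occur along branches at rate $\theta/2$ and change type $a$ into type $b$ with probability $P_{ab}$, where $a=b$ is allowed. In the finite sites model, $\mathbb T$ is the set of sequences of a given length and $P$ updates a uniformly chosen site. The data $D\in\mathbb T^n$ are the types of the leaves.

We assume that $\theta$ has a positive $C^1$ prior density $\pi_0$ on $[\theta_-,\theta_+]\subset(0,\infty)$. A known $\theta>0$ is covered by deleting that coordinate throughout.

A genealogy consists of a ranked topology $E$ and holding times. *Level* $j$ is the period with $j$ lineages, and $y_j$ is its duration multiplied by $\binom j2$. The position $\mathbf x=(E,y_2,\dots,y_n,\theta)$ has posterior density
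$$
\pi(\mathbf x)\propto\pi_0(\theta)\,e^{-\sum_jy_j}\,\mathcal L(\mathbf x),
$$
where $\mathcal L$ is the probability of $D$ given the genealogy and $\theta$.

Each of the $n$ continuous coordinates has a velocity $v_i=\pm1$. For the holding times these are the speeds used in [Kos22]. Velocity $v_i$ flips at rate
$$
\gamma+(-v_i\partial_i\log\pi)^+ ,
$$
where $\gamma>0$ is fixed. At a boundary the corresponding velocity is reversed, and the topology is updated according to the geometry of $\tau$-space [GD16, Kos22]:

- At $y_n=0$ or $\theta=\theta_\pm$, it is unchanged.
- If $y_j=0$ makes two disjoint mergers simultaneous, their order is *swapped*.
- If $y_j=0$ creates a triple merger, one of its other two resolutions is chosen uniformly. This is a *pivot*.

Let $(T_t)$ be the semigroup of this process, and let $\tilde\pi$ be the product of $\pi$ and the uniform law on velocities.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $P$, $\pi_0$ and $\gamma$ as above, there is $A<\infty$ with the following property. For all $n\ge2$, all $D\in\mathbb T^n$, and all $f\in L^2(\tilde\pi)$ with mean zero,*
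$$
\|T_tf\|_2\le5\exp\Big(-\frac{t}{An^C}\Big)\|f\|_2 .
$$
*Start from any ranked topology, with $\mathbf y$ uniform on $[1,2]^{n-1}$, $\theta\sim\pi_0$, and uniform velocities, all independent. Then the process is within total variation distance $\varepsilon\in(0,1)$ of $\tilde\pi$ after time $An^C\log(2/\varepsilon)$. The expected number of flips and boundary hits by time $t\ge1$ is at most $Ant$.*

*Both convergence bounds persist, with $A$ also depending on $\kappa$, if the position is additionally updated at rate $\kappa$ by any $\pi$-reversible Markov kernel.*

*Proof.* See the appendix.

**Remark 1.** The last statement covers hybrids of zig-zag motion and Metropolis–Hastings moves, as proposed in [Kos22]. Some restriction on the prior is necessary. As $\theta\to\infty$, the likelihood tends to $\prod_i\nu(D_i)>0$, so a flat prior on $(0,\infty)$ yields an improper posterior.

From here on, $C$ denotes absolute constants. Constants denoted by $A$, or implicit in $O(\cdot)$ and $\asymp$, may depend on $P$, $\pi_0$ and $\gamma$. Both kinds may change between occurrences. We set
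$$
N=n+n_0,\qquad \ell=\log N,\qquad \Lambda=\ell^{12}.
$$
Here $n_0$ is chosen last, depending on the model, so that finitely many inequalities such as $A\ell^A\le N$ hold. Unless stated otherwise, $o(1)$ refers to $N\to\infty$, uniformly in the data and in $\theta$.

## 3 Histories

Fix $\theta\in[\theta_-,\theta_+]$. A *sample* is a finite set of typed lineages. Backwards in time, an *event* either merges two lineages of the same type, or changes the type $b$ of one lineage to a parental type $a$ with $P_{ab}>0$. When there are $k\ge2$ lineages, these events have respective weights
$$
w(e)=\frac{2}{k(k-1+\theta)},\qquad w(e)=\frac{\theta P_{ab}}{k(k-1+\theta)} .\tag{1}
$$
We write $D_e$ for the sample after event $e$, and similarly for a sequence of events.

A *history* is a sequence of events which reduces $D$ to one lineage. Its weight $w(h)$ is the product of its event weights and the $\nu$-probability of the final type. Let $\mathcal H(D)$ be the set of histories, and $q(D)$ their total weight.

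Under the prior, level $j$ carries a Poisson number of mutations with mean $\theta y_j/(j-1)$. Integrating out $\mathbf y$ shows that $q(D)$ is the probability of the data given $\theta$. It also shows that the conditional posterior $\pi_\theta$ of $(E,\mathbf y)$ is the following mixture. Draw $h$ with probability $w(h)/q(D)$, let $E$ be its ranked topology, and draw $\mathbf y$ from
$$
\mathsf G_h=\bigotimes_{j=2}^n\mathrm{Gamma}(M_j+1,\rho_j),\qquad \rho_j=1+\frac{\theta}{j-1}.\tag{2}
$$
Here $M_j$ counts the mutations of $h$ at level $j$, and $\rho_j$ is a rate.

The probability $q$ depends only on the vector $\mathbf m$ of type counts. With $k=\sum_am_a$ and $\mathbf 1_a$ the unit vector of type $a$, conditioning on the first event gives the recursion of [GT94]:
$$
k(k-1+\theta)q(\mathbf m)=\sum_bm_b\Big[(m_b-1)q(\mathbf m-\mathbf 1_b)+\theta\sum_aP_{ab}\,q(\mathbf m-\mathbf 1_b+\mathbf 1_a)\Big].\tag{3}
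$$

Write $h\sim h'$ if two histories differ, within their last $2N$ events, by one of three moves.

1. Two consecutive events are mergers, and they are swapped or pivoted.
2. Two consecutive events on disjoint lineages, at least one of them a mutation, are exchanged.
3. A final segment of at most $A_0=(K+2)^2$ events is replaced by another such segment, without changing the ranked topology.

A history has at most $5N$ neighbors. Let $\mathcal H^R$ be the set of histories with at most $R$ events. For $U\subseteq\mathcal H(D)$, define
$$
\partial^RU=\sum_{\substack{h\in\mathcal H^R\cap U,\ h'\in\mathcal H^R\setminus U\\ h\sim h'}}\min\{w(h),w(h')\}.
$$

**Theorem 2.** *For every sample $D$ of size at most $n$, every $U\subseteq\mathcal H(D)$, and every $R\le\infty$,*
$$
\min\{w(\mathcal H^R\cap U),\,w(\mathcal H^R\setminus U)\}\le N^C\,\partial^{R+2N}U .
$$

**Corollary 1.** *For fixed $P$ and $\theta$, and every $D\in\mathbb T^n$, a randomized algorithm estimates $q(D)$ to relative error $\varepsilon\in(0,1)$ with probability at least $3/4$, using $A(n/\varepsilon)^C$ arithmetic operations and random draws.*

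*Proofs.* See the appendix.

By comparison, the recursion (3) has order $n^K$ unknowns.

## 4 Sorted forests and grafts

Consider a sample of size $k\le n$ with counts $\mathbf m$, frequencies $p_a=m_a/k$, and $d$ distinct types. Products and sums indexed by $c$ run over types which are present. Define
$$
\mu_c=\max\{m_a:a=c\text{ or }P_{ac}>0\},\qquad \alpha_b=\theta\sum_ap_aP_{ab},
$$
$$
\Xi=\prod_c\frac{\mu_c}{m_c}\prod_{b\in\mathbb T}(m_b+1)^{\alpha_b},\qquad W_k=\prod_{j=2}^k\frac2{j(j-1+\theta)} .
$$
The mergers of any history have combined weight $W_k$.

A *sorted forest* has one binary tree on the lineages of each type, together with a ranking of all $k-d$ mergers. Let $\mathcal B=\mathcal B(D)$ be the set of sorted forests. *Node* $j$ is the merger which ends level $j$. Let $n_a(i)$ be the number of type $a$ lineages at level $i$, and let $r_c$ be the largest $i$ with $n_c(i)=1$. A forest is *regular* if

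- (R1) $|n_a(i)-p_ai|\le\ell^2(1+\sqrt{p_ai})$ for all $a$ and $d\le i\le k$;
- (R2) every leaf has at most $\ell^2$ ancestral nodes;
- (R3) $\prod_cp_cr_c\ge N^{-20}$.

Condition (R1) implies
$$
n_a(i)=(1+O(\ell^{-4}))\,p_ai\ \text{ if }p_ai\ge\Lambda/2,\qquad\text{and}\qquad p_cr_c\le4\ell^4 .\tag{4}
$$

**Proposition 1.** *We have $|\mathcal B|=2^{d-k}(k-d)!\prod_cm_c!$, and a uniform sorted forest is regular with probability at least $1-N^{-8}$. Two independent uniform sorted forests can be joined by a random path of swaps and pivots which visits any given forest at most $N^4/|\mathcal B|$ times in expectation.*

Sorted forests alone can carry too little posterior mass, because a type may arise many times, or arise inside the tree of a more common type. We add these two features by grafting. A *slot* of type $a$ is a level $i$ together with a type $a$ lineage at that level.

- A *recurrent graft* at a node $j$ of type $b$ chooses one of the two lineages entering the node, and a slot of type $a$ at a level $i<j$, where $P_{ab}>0$. The merger is replaced by a mutation of the chosen lineage to parental type $a$. That lineage then merges into the slot, while the other child continues in place of the parent. The *activity* of this graft is $z=\theta P_{ab}/(p_bj^3)$.
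- An *origin graft* for type $c$ chooses a level $j\le r_c$, and a slot of type $a\ne c$ at a level $i<j$, where $P_{ac}>0$. The last type $c$ lineage mutates to type $a$ during level $j$, and merges into the slot. We call $a$ the *parent* of $c$. The activity is $z=j^{-2}$.

A recurrent graft *uses* node $j$ and level $i$. An origin graft uses levels $j$ and $i$. A set $\Theta$ of grafts on a regular forest is *admissible* if:

- it has at most $\ell^2$ elements, and at most one origin graft for each type;
- no node or level is used twice;
- all slots satisfy $p_ai\ge\Lambda/2$, and all used nodes satisfy $p_bj\ge\Lambda/2$.

Let $z(\Theta)$ be the product of the activities, with $z(\emptyset)=1$.

By (4), admissible slots lie below the root of their tree, and a parent type is strictly more frequent than its child. Hence all grafts in $\Theta$ can be performed together. We call the resulting sequence of events the *body*. It leaves one lineage for each type without an origin graft.

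If more than one lineage remains, we append a *cap*. The remaining lineages mutate to a fixed reference type along shortest paths and then merge, all in a fixed order. The result is a history $h(B,\Theta)$.

**Proposition 2.** *(a) For every history $h$, the sum of $z(\Theta)$ over regular $B$ and admissible $\Theta$ with $h(B,\Theta)=h$ is at most $Nw(h)/W_k$.*

*(b) Every regular forest carries a random set of grafts $\Delta$ which is admissible with probability $1-o(1)$, and satisfies $\mathbb P(\Delta=\Theta)\le N^Cz(\Theta)/\Xi$ for all admissible $\Theta$.*

The next estimate shows that grafted forests capture the whole likelihood up to a factor $N^C$.

**Proposition 3.** *For every sample of size $k\le n$,*
$$
N^{-C}\le\frac{q(D)}{|\mathcal B|\,W_k\,\Xi}\le Ak .
$$

The last proposition is one step of the sweep. The function $\chi_D$ records whether a random grafted forest usually belongs to a given set.

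**Proposition 4.** *For each sample $D$ of size at most $n$, there is a function $\chi_D$ from subsets of $\mathcal H(D)$ to $\{0,1\}$ with the following properties. If $D$ has one lineage, then $\chi_D(U)=1$ exactly when $U\neq\emptyset$. If $e$ is an event for $D$, $U_e=\{h:eh\in U\}$, and $\chi_D(U)\ne\chi_{D_e}(U_e)$, then*
$$
w(e)\,q(D_e)\le N^C\,\partial^{2N}U .
$$

*Proofs.* See the appendix.

## 5 Discussion

Under a fixed mutation model and the assumptions of Section 2, no choice of sequences can make the refreshed zig-zag process mix superpolynomially slowly in the sample size. This includes data with arbitrary homoplasy and data which fit the model badly. The result complements [MV06], where the number of leaves is fixed and the number of sites grows.

The theorem concerns scaling in $n$ and does not prescribe run lengths. We have not optimized $C$. The proof gives a very large $A$ for realistic sequence lengths, and we claim no polynomial bound when the number of sites grows with $n$. Nor do we show that zig-zag is faster than Metropolis–Hastings.

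Two features of [Kos22] are not covered. The algorithm there has $\gamma=0$, whereas our passage from Theorem 2 to Theorem 1 uses $\gamma>0$. Our prior also excludes arbitrarily large mutation rates, so exploration of an unbounded upper tail of $\theta$ remains a separate question.

## Appendix

### Proof of Proposition 1

A *comb* consists of a linear order of the leaves of each type, and a ranking of the $k-d$ gaps between neighboring leaves. Closing the gaps in order produces a sorted forest. Each forest arises from $2^{k-d}$ combs, one for each choice of left and right children. This gives the count.

*Regularity.* In a uniform comb, $n_a(i)-1$ is hypergeometric with mean $p_ai+O(1)$ for each present type $a$. Bernstein's inequality applies to sampling without replacement [Hoe63], so (R1) fails with probability at most $e^{-\ell^2/A}$.

The ancestors of a leaf are the record gaps seen on moving left or right from it. The number of records in each direction is a sum of independent Bernoulli variables with total mean at most $1+\ell$. Thus (R2) also fails with probability at most $e^{-\ell^2/A}$.

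If $m_c=1$ then $p_cr_c=1$. Otherwise, $r_c=s$ requires node $s+1$ to have type $c$. For any set $S$ of such types, it follows that
$$
\mathbb P(r_c=s_c\text{ for all }c\in S)\le A\prod_{c\in S}p_c .
$$
Since $\sum_{s\le1/p}p(ps)^{-1/2}\le2$, we get $\mathbb E\prod_c\max\{1,(p_cr_c)^{-1/2}\}\le A$. By Markov's inequality, (R3) fails with probability at most $AN^{-10}$.

*Paths.* Identify combs with elements of a product of symmetric groups. It is generated by transpositions of consecutive ranks and of adjacent leaves. For independent uniform combs $g,g'$, write $g^{-1}g'$ as a fixed word of at most $k^2$ generators. Given that word, every partial product from $g$ to $g'$ is uniform.

A rank transposition is a swap or a pivot. To transpose two adjacent leaves, move their gap to the first rank, exchange them, and move the gap back. The exchange does not alter the forest. Given the generator, an intermediate comb determines the initial one up to $2k$ choices. The expected number of visits to a forest is therefore $O(k^3)/|\mathcal B|$. ∎

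### Proof of Proposition 2

(a) There are at most $\ell^A$ ways to specify where the cap of $h$ begins and which earlier mutations belong to origin grafts. Fix one of them. The merger of each graft is the next event on its mutated lineage, so it can be identified. This determines the sequence of node types of $B$, and hence $z(\Theta)$.

To recover $(B,\Theta)$, it remains to specify the original merging partner at each recurrent graft. There are at most $\prod n_b(j)$ choices, the product being over the nodes of these grafts. By (4),
$$
z\,n_b(j)\le(1+O(\ell^{-4}))\,\theta P_{ab}/j^2 .
$$
At most $j+\ell^2$ lineages are present at the corresponding mutation, and $j\ge\Lambda/2$. So the right side is at most $1+O(\ell^{-4})$ times the weight (1) of that mutation. There are at most $\ell^2$ such factors. Origin grafts, the cap and the root contribute a further factor $A$. This proves (a).

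(b) We make one independent choice for each node and each type.

At a node $j$ of type $b$ with $p_bj\ge\Lambda$, the candidates are the recurrent grafts whose slots satisfy $p_ai\ge\Lambda$. Let $\sigma_j$ be their total activity. Choose each candidate with probability $z/(1+\sigma_j)$, and no graft with probability $1/(1+\sigma_j)$. Other nodes receive no graft.

By (4), there are $(1+O(\ell^{-4}))p_aj^2/2+O(\Lambda j)$ candidate slots of type $a$. Hence both $\sigma_j$ and $\log(1+\sigma_j)$ equal
$$
\frac{\alpha_b+O(\ell^{-4})}{n_b(j)}+O\Big(\frac{\Lambda}{n_b(j)^2}\Big).
$$
Each outcome at any node $j$ therefore has probability at most
$$
z\,e^{-\zeta_j},\qquad \zeta_j=\Big(\frac{\alpha_b-A\ell^{-4}}{n_b(j)}-\frac{A\Lambda}{n_b(j)^2}\Big)\mathbf 1\{n_b(j)\ge4\Lambda\},\tag{5}
$$
where $z=1$ for no graft. Over the nodes of type $b$, the count $n_b(j)$ takes each value $2,\dots,m_b$ once. Thus
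$$
\sum_j\zeta_j\ge\sum_b\alpha_b\log(m_b+1)-A\log\ell .
$$

For a type $c$, fix $a$ attaining the maximum in $\mu_c$. If $p_ar_c<8\Lambda$, choose no origin graft. Otherwise $a\neq c$ by (4). In that case choose $j$ uniformly in $(r_c/2,r_c]$, and a type $a$ slot uniformly among those at levels in $[r_c/8,r_c/2]$. This gives $\asymp p_ar_c^3$ choices, each of activity $\asymp r_c^{-2}$. In either case, each outcome has probability at most
$$
\frac{A\Lambda\,z}{1+\mu_cr_c/k}.\tag{6}
$$
By (R3), $\prod_c(1+\mu_cr_c/k)\ge N^{-20}\prod_c\mu_c/m_c$. Multiplying (5) and (6) over all choices gives the bound on $\mathbb P(\Delta=\Theta)$.

We also have
$$
\mathbb E|\Delta|\le A\ell,\qquad \mathbb E\,\#\{\text{grafts using a given node or level}\}\le A/\Lambda .\tag{7}
$$
Indeed, $\sigma_j=O(1/n_b(j))$. The candidates at node $j$ which use a given level have total activity $O(n_b(j)^{-2})$. An origin graft uses a given level with probability $O(1/\Lambda)$. Markov's inequality, independence and (7) show that $\Delta$ is admissible with probability $1-o(1)$. ∎

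### Proof of Proposition 3

Choose $B$ uniformly and, if it is regular, draw $\Delta$. With probability at least $1/2$, the forest is regular and $\Delta$ is admissible. Both parts of Proposition 2 then give $1/2\le N^Cq(D)/(|\mathcal B|W_k\Xi)$, which is the lower bound.

For the upper bound we construct a supersolution of (3). Let $\Gamma=3\theta_++2K^2$, and let $\beta\ge4K$ be a constant to be chosen. Put
$$
s_c=\beta m_c+\sum_{a\ne c:\,P_{ac}>0}m_a,
$$
$$
\Phi(\mathbf m)=\frac{k^{1-d-\theta}}{(k-1)!}\prod_c\Big[\beta e^{-\Gamma/m_c}(m_c-1)!\,s_c\Big]\prod_{b\in\mathbb T}(m_b+1)^{\alpha_b}.
$$
Since $s_c\asymp\mu_c$ and $W_k\asymp2^kk^{-\theta}/(k!\,(k-1)!)$, we have $\Phi\asymp k|\mathcal B|W_k\Xi$. For each present type $b$, define
$$
S_b=\frac{m_b}{(k-1)\Phi(\mathbf m)}\Big[(m_b-1)\Phi(\mathbf m-\mathbf 1_b)+\theta\sum_aP_{ab}\Phi(\mathbf m-\mathbf 1_b+\mathbf 1_a)\Big].
$$
We claim that $\sum_bS_b\le k+\theta$ for all large $k$. In this proof, $o(1)$ refers to $k\to\infty$ with $\beta$ fixed, uniformly in $\mathbf m$ and $\theta$.

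Set
$$
u_b=\sum_c\frac{1}{s_c}\frac{\partial s_c}{\partial m_b},\qquad
\eta_b=\sum_a\big(\alpha_a(\mathbf m-\mathbf 1_b)-\alpha_a(\mathbf m)\big)\log(m_a+1),\qquad
\xi=\Big(\frac k{k-1}\Big)^{d+\theta-1}.
$$
Each $s_c$ is linear, and deleting a uniformly chosen lineage preserves frequencies in expectation. These two facts give
$$
\sum_bm_bu_b=d,\qquad\sum_bm_b\eta_b=0 .\tag{8}
$$
Moreover $\eta_b=O(\log k/k)$ and $u_b\le\min\{K/m_b,\ 1/m_b+K/\beta\}$.

*Case $m_b\ge2$.* Directly from the definition,
$$
\frac{\Phi(\mathbf m-\mathbf 1_b)}{\Phi(\mathbf m)}\le\frac{k-1}{m_b-1}\,\xi\exp\Big(\eta_b-u_b-\frac{\Gamma}{m_b^2}-\frac{\alpha_b-o(1)}{m_b+1}\Big).
$$
Write $\mathbf m'=\mathbf m-\mathbf 1_b$. If $m'_a\ge1$, then
$$
\frac{\Phi(\mathbf m'+\mathbf 1_a)}{\Phi(\mathbf m')}=\frac{m_a'}{k-1}\Big(1+O\Big(\frac1{m_a'}+\frac{\log k}k\Big)\Big).
$$
If $m'_a=0$, this ratio is $O(1/k)$. In both cases it equals $p_a+o(1)$. Therefore
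$$
S_b\le\xi m_b\exp\Big(\eta_b-u_b-\frac\Gamma{m_b^2}+\frac{2\alpha_b}{m_b^2-1}+\frac{o(1)}{m_b}\Big).
$$
Here $u_b\le3/4$, so $e^{-u_b}\le(1-u_b)e^{2u_b^2}$. By the choice of $\Gamma$,
$$
S_b\le\xi m_b(1-u_b)e^{\eta_b+o(1)/m_b}=\xi m_b(1-u_b+\eta_b)+o(1).
$$

*Case $m_b=1$.* Consider $\Phi(\mathbf m-\mathbf 1_b+\mathbf 1_a)/\Phi(\mathbf m)$ with $P_{ab}>0$. It equals 1 if $a=b$. For $a\neq b$, each factor $s_c$ present on both sides at most doubles, and the last product in $\Phi$ grows by a factor of at most $2^\theta+o(1)$.

If $a$ is present, then $s_b\ge m_a$, and the ratio is at most $A'km_a/(\beta s_b)\le A'k/\beta$. If $a$ is absent, then $s_b\ge\beta$, and the ratio is at most $A'(\beta+k)/\beta$. For large $k$, the constant $A'$ does not depend on $\beta$. Since $1-u_b\ge-K/\beta$, we obtain
$$
S_b\le\xi(1-u_b+\eta_b)+(\theta_+A'+K)/\beta+o(1).
$$

Choose $\beta$ so that $K(\theta_+A'+K)/\beta\le1/2$. Summing both cases and using (8),
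$$
\sum_bS_b\le\xi(k-d)+\tfrac12+o(1)=k+\theta-\tfrac12+o(1).
$$
This proves the claim for $k>k_0$, say.

Take $A$ with $q\le A\Phi$ for $k\le k_0$, and proceed by induction on $k$. Suppose the maximum of $q/\Phi$ over samples of size $k$ exceeded $A$. At a maximizer, (3) would give $k(k-1+\theta)\le(k-1)\sum_bS_b\le(k-1)(k+\theta)$, which is false. ∎

### Proof of Proposition 4

Give a regular forest $B$ the *vote* 1 if, with probability at least $1/2$, the set $\Delta$ is admissible and $h(B,\Delta)\in U$. Give every other forest the vote 0. Let $\chi_D(U)=1$ exactly when at least half of $\mathcal B(D)$ votes 1. The claim for one lineage is immediate.

Now suppose $\chi_D(U)\ne\chi_{D_e}(U_e)$. We regard $\mathcal H(D_e)$ as a subset of $\mathcal H(D)$ by prefixing $e$. We will construct random paths of histories which cross the boundary of $U$ with probability bounded below, and which visit each history rarely.

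**Step 1: a path of forests.** Let $o$ be a lineage involved in $e$, and let $D^-$ be $D$ without $o$. A forest $B^-\in\mathcal B(D^-)$ gives forests $\iota(B^-)\in\mathcal B(D)$ and $\iota_e(B^-)\in\mathcal B(D_e)$ as follows.

- If $e$ is a merger, identify $D_e$ with $D^-$. Then $\iota_e$ is the identity, and $\iota$ adds $e$ as the first merger.
- If $e$ is a mutation, both maps add $o$, with its type in $D$ and in $D_e$ respectively. If that type occurs in $D^-$, the first merger joins $o$ to a fixed *partner* of that type. Otherwise $o$ forms a tree by itself.

For uniform $B^-$, both images have density at most $k^2$ with respect to the uniform law, by the count in Proposition 1.

Take independent uniform forests in $\mathcal B(D)$, $\mathcal B(D^-)$ and $\mathcal B(D_e)$. Using Proposition 1, join the first to $\iota(B^-)$, step to $\iota_e(B^-)$, and join that to the third. The expected number of visits to a forest is at most $N^6/|\mathcal B|$, with $\mathcal B$ the set containing it. Hence the whole path is regular with probability $1-o(1)$. Its endpoints have different votes with probability at least $1/4$.

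**Step 2: lifting a lineage.** Consider a history $h(B,\Theta)$ and a merger in its body. Suppose that the ancestral line of this merger meets no mutation before the cap. Choose one lineage entering the merger.

We can postpone the merger of this lineage to the end of the body. If the next event involves only other lineages, exchange the two events. Otherwise the next event is a merger of the same type, and a pivot makes the chosen lineage join last. A mutation directly preceding the merger on the chosen lineage can then be postponed to the end of the body as well. We call this a *lift*. When lifting $o$, we allow the postponed mutation to be the prefixed event $e$.

After a lift, the postponed events and the cap form a final segment on at most $K+1$ lineages. Any two such segments on the same typed lineages are joined by $O(1)$ moves. Indeed, move 3 makes all lineages mutate to the reference type first, after which swaps and pivots connect all ranked topologies. We count these moves as part of the lift.

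A lift has two properties.

- *Its histories have at least $1/A$ times the initial weight.* A postponed mutation only gains weight. Every other mutation in the body sees at most one extra lineage, which changes its weight by a factor $1+O(1/\Lambda)$, and there are at most $\ell^2$ of these. The final segment contributes a bounded factor.
- *Any of its histories determines the initial history up to $N^C$ choices.* It suffices to specify the one or two displaced events, their former positions, lineages and types, and the start of the final segment.

A lift has $O(N)$ steps, and all of its histories have at most $2N$ events.

**Step 3: grafts on consecutive forests.** Let $B,B'$ be consecutive regular forests on the path. Identify their corresponding nodes, levels, slots and types, and call these *shared*. A swap or pivot leaves two nodes and the level between them unshared. In the step from $\iota(B^-)$ to $\iota_e(B^-)$, the shared objects are those of $B^-$.

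Draw $\Delta$ on $B$ and $\Delta'$ on $B'$ independently. With probability $1-o(1)$, all of the following hold.

- There are at most $\ell^2$ grafts in total.
- All nodes and levels in use are shared, and none is used twice.
- No recurrent graft sits at an ancestor of the node or slot of another graft, or at an ancestor of a partner of $o$.

To see this, note that by (R2) each graft or partner forbids $O(\ell^2)$ nodes and levels. By independence and (7), the expected number of violations of the last two conditions is $O(\ell^3/\Lambda)$. The first follows from Markov's inequality. We construct a path only on this event.

Go through the shared nodes and types in a fixed order, replacing the choice made by $\Delta$ with that made by $\Delta'$. This gives at most $N$ *hybrid* sets of grafts on $B$, all admissible.

Type counts, sample sizes, indices of shared levels, and the values $r_c$ of shared types differ by at most one between the two forests. The value $n_b(j)$ at a shared node is the same in both. Thus activities change by a factor $1+O(1/\Lambda)$, and $\alpha_b$ changes by $O(1/k)$. Bounds (5) and (6), evaluated in $B$, therefore also hold for the choices of $\Delta'$, after enlarging $A$ and allowing that factor for each graft. Consequently each hybrid $\Delta^*$ satisfies
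$$
\mathbb P(\Delta^*=\Theta)\le N^Cz(\Theta)/\Xi .\tag{9}
$$

**Step 4: joining the hybrids.** The origin grafts of a type, its parent, its grandparent, and so on form a *chain*. To *open* the type, remove these grafts, starting from the most ancestral one. At each removal, the slot belongs to a type with no origin graft and has no recurrent graft above it. Each removal is therefore a lift.

Consecutive hybrids are joined by opening at most two types in each, connecting the results, and reversing the openings on the second side.

- If the origin choice for $c$ changes, open $c$ on both sides. On each side also open the parent of $c$ used by the other side, if there is one. The results agree.
- If a recurrent graft is added or removed, open the types of its node and its slot. Then lift its chosen lineage in both histories. The results agree up to the final segment.

It remains to pass from the last hybrid on $B$ to $\Delta'$ on $B'$. If the forests differ by a swap or pivot, this is a single move 1, since no graft uses the unshared nodes or level. In the step from $\iota(B^-)$ to $\iota_e(B^-)$ with $e$ a merger, the two histories are equal.

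In that step with $e$ a mutation, remove from both sides the chains starting at the old and new types of $o$. A type present on only one side has its own origin graft removed on that side. Then lift $o$ on both sides, postponing $e$ as well. If $o$ forms a tree by itself, it has no merger to postpone. The results again agree up to the final segment.

We have thus joined $h(B,\Delta)$ to $h(B',\Delta')$. Do this independently for each consecutive regular pair on the forest path. When the two votes differ, the resulting path exists and crosses the boundary of $U$ with probability at least $1/4-o(1)$. By Step 1, the expected total number of crossings is at least $1/20$.

**Step 5: counting visits.** Call the pairs $(B,\Theta)$ met in Step 4 *stations*. Each station is obtained from a hybrid, or from $\Delta'$, by removing at most two chains.

By (4), the admissible origin grafts for $c$ with parent $a$ have total activity at most
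$$
\sum_{j\le r_c}j^{-2}\sum_{i<j}2p_ai\le p_ar_c\le4\ell^4\,\frac{m_a}{m_c}.
$$
The ratios telescope along a chain, and a chain has fewer than $K$ grafts. Hence the total activity of all chains is at most $\ell^Ak\le N^2$. This cancellation keeps the exponent independent of $K$.

By (9), for a given consecutive pair of forests, the expected number of occurrences of a station $(B,\Theta)$ is at most $N^Cz(\Theta)/\Xi$. Average over the forest path, and apply Proposition 2(a) and the upper bound of Proposition 3. The expected number of occurrences of a history $h$ as a station over $D$ is at most
$$
\frac{N^Cw(h)}{|\mathcal B|W_k\Xi}\le\frac{N^Cw(h)}{q(D)}\le\frac{N^Cw(h)}{w(e)q(D_e)} .
$$
The same argument gives the last bound for stations over $D_e$, with $e$ prefixed. The two properties of lifts extend it to all visits to $h$.

A pair $h\sim h'$ is therefore traversed at most $N^C\min\{w(h),w(h')\}/(w(e)q(D_e))$ times in expectation. Summing over boundary pairs and comparing with Step 4 proves the proposition. ∎

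### Proof of Theorem 2

For an initial segment $s$ of a history, put $U_s=\{h:sh\in U\}$ and $\chi(s)=\chi_{D_s}(U_s)$. For a complete history, $\chi(h)=\mathbf 1_U(h)$.

Every $h\in\mathcal H^R$ with $\mathbf 1_U(h)\neq\chi_D(U)$ has an initial segment $se$ with $|s|<R$ and $\chi(s)\ne\chi(se)$. The left side of the theorem is therefore at most
$$
\sum_{|s|<R}\ \sum_{e:\,\chi(s)\neq\chi(se)}w(s)w(e)q(D_{se})\le N^C\sum_{|s|<R}w(s)\,\partial^{2N}U_s .
$$
Here $w(s)$ is the product of the event weights. We used Proposition 4 and the fact that a sample admits at most $N^3$ events.

Prefixing $s$ turns a pair counted by $\partial^{2N}U_s$ into a pair counted by $\partial^{R+2N}U$, and multiplies its weight by $w(s)$. Any pair arises from at most $2N+1$ segments $s$. ∎

### Proof of Corollary 1

Run the Metropolis chain on $\mathcal H(D)$ which proposes each neighbor with probability $1/(10N)$. It is lazy, and has conductance at least $N^{-C}$ by Theorem 2 with $R=\infty$. A reversible kernel with conductance $\varphi$ has spectral gap at least $\varphi^2/8$ [LS88].

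A sorted forest followed by a cap has weight at least $e^{-AN\log N}$. Started there, the chain reaches total variation error $\varepsilon'$ in $N^C\log(2/\varepsilon')$ steps.

If there are more than $K$ lineages, some merger $e$ is possible. It is the first event with probability $w(e)q(D_e)/q(D)$. This is at least $w(e)\ge N^{-2}$, because deleting an observation cannot decrease the probability of a sample. So $(N/\varepsilon)^C$ runs estimate $q(D_e)/q(D)$ to relative error $\varepsilon/(4n)$, with failure probability at most $1/(4n)$.

Iterate until at most $K$ lineages remain. The probabilities of such samples are finitely many constants of the model. ∎

### Proof of Theorem 1

**Step 1: basic properties.** Let $Q(t)=e^{t(P-I)}$. Its entries are analytic, positive for $t>0$, and converge to positive limits with exponentially decaying derivatives. Hence $t|Q'_{ab}(t)|\le AQ_{ab}(t)$ for all $t>0$. The likelihood is a positive combination of products of such entries, one for each branch. Together with (2), this gives
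$$
|1+\partial_j\log\pi|\le\frac{An}{y_j},\qquad|\partial_\theta\log\pi|\le An,\qquad\partial_j\log\pi=\frac{\mathbb E[M_j\mid\mathbf x]}{y_j}-\rho_j\ge-A .\tag{10}
$$

An increasing coordinate $y_j$ thus flips at rate at most $A$. These flips alternate with its upward turns, which include its boundary hits. The velocity of $\theta$ flips at rate at most $An$, and between two of its boundary hits $\theta$ either flips or crosses its whole interval. This proves non-explosion and the stated bound on the number of events.

From almost every starting point, two coordinates almost surely never hit a boundary together. A boundary where $\pi$ vanishes is not reached, since the integrated flip rate diverges. Pointwise statements below are understood almost everywhere.

The density of a path started from $\tilde\pi$ is the product of its initial density, its flip rates, the exponential of minus its integrated total rate, and $1/2$ for each pivot. Reverse time and all velocities. This has unit Jacobian and preserves the flip and pivot factors. The total rates of the two paths differ by the time derivative of $\log\pi$, and $\pi$ is continuous across boundaries. So the two paths have equal density.

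It follows that $\tilde\pi$ is invariant and that $T_t^*=\mathcal FT_t\mathcal F$, where $\mathcal F$ reverses all velocities (compare [AL21]). The same holds when $\gamma=0$. Both semigroups are strongly continuous contractions on $L^2(\tilde\pi)$. Their generators satisfy $L=L_0+\gamma\sum_i(F_i-I)$, where $F_i$ flips $v_i$. With $\Pi$ denoting the average over velocities, we obtain
$$
-\mathrm{Re}\langle f,Lf\rangle\ge2\gamma\|f-\Pi f\|_2^2 .\tag{11}
$$

Put $\delta_1=N^{-3}$, $\delta_2=N^{-6}$ and $\delta_3=N^{-8}$. Define a $\pi$-reversible kernel on positions by
$$
\mathsf K=\tfrac12\,\Pi T_{\delta_2}\Pi+\tfrac12\int_0^1\Pi T_t\Pi\,dt .
$$
For bounded real $u$, let $J(\mathbf x)=\int\mathsf K(\mathbf x,d\mathbf x')|u(\mathbf x)-u(\mathbf x')|$. Steps 2–4 prove
$$
\inf_c\int|u-c|\,d\pi\le N^C\int J\,d\pi .\tag{12}
$$

**Step 2: local estimates.** Call a coordinate *interior* if it is at least $\delta_1$ from its boundaries. Let $X^\circ$ be the set where all coordinates are interior.

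Between two turns, a coordinate spends at most $2\delta_1$ time not being interior. The event bound of Step 1 therefore gives $\mathsf K(\mathbf x,X^\circ)\ge1/4$. By invariance, for any $c$,
$$
\int|u-c|\,d\pi\le4\int J\,d\pi+4\int_{X^\circ}|u-c|\,d\pi .\tag{13}
$$

Suppose $\mathbf x$ and $\mathbf x'$ differ only in one continuous coordinate, by at most $\delta_3$, and that all other coordinates are interior. If the differing coordinate is $\theta$, suppose it is interior too. Then
$$
|u(\mathbf x)-u(\mathbf x')|\le N^C\big(J(\mathbf x)+J(\mathbf x')\big).\tag{14}
$$
To prove this, start that coordinate with velocity $+1$. Consider paths on $[0,\delta_2]$ in which it flips once, during the last $2\delta_3$ time units, and nothing else flips. By (10), their integrated total rate is bounded by an absolute constant. The single flip has rate at least $\gamma$.

The final values of this coordinate cover an interval of length $4\delta_3$, and the intervals for $\mathbf x$ and $\mathbf x'$ overlap in length at least $3\delta_3$. The other coordinates move by the same uniform signs times $\delta_2$. Thus $\mathsf K(\mathbf x,\cdot)$ and $\mathsf K(\mathbf x',\cdot)$ both dominate $N^{-C}$ times a common probability measure, which gives (14).

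Next let $E,E'$ be distinct topologies which meet at $y_j=0$. Let $\mathbf x=(E,\mathbf y,\theta)$ and $\mathbf x'=(E',\mathbf y,\theta)$, with $y_j\le\delta_3$ and all other coordinates interior. Write $\mathbf x^0$ for the point with $y_j$ set to zero. Then
$$
\pi(\mathbf x^0)\,|u(\mathbf x)-u(\mathbf x')|\le N^C\big(\pi(\mathbf x)J(\mathbf x)+\pi(\mathbf x')J(\mathbf x')\big).\tag{15}
$$
From $\mathbf x'$, use the paths above. From $\mathbf x$, start with $v_j=-1$, cross into $E'$, and flip once during the last $2\delta_3$ time units. The final intervals overlap in length at least $2\delta_3$.

On the initial descent, the flip rate of $y_j$ is at most $\gamma+\rho_j+\partial_j\log\pi$. By (10), the motion of the other coordinates changes $\log\pi$ by a bounded amount. So the integrated rate on the descent is at most $\log(\pi(\mathbf x)/\pi(\mathbf x^0))+O(1)$. The lower bound on $\mathsf K(\mathbf x,\cdot)$ therefore loses a factor of order $\pi(\mathbf x^0)/\pi(\mathbf x)$. Since $\pi(\mathbf x^0)\le2\pi(\mathbf x')$ by (10), inequality (15) follows.

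We also need a one-dimensional fact. Let $p$ be a log-concave probability density on an interval of length at most $N^6$. Suppose $|g(y)-g(y')|\le I(y)+I(y')$ whenever $|y-y'|\le\delta_3$. Then
$$
\iint|g(y)-g(y')|\,p(y)p(y')\,dy\,dy'\le N^C\int Ip .\tag{16}
$$
Indeed, divide the interval into at most $N^{15}$ equal cells of length at most $\delta_3/2$. Let $g_i$ and $I_i$ be the conditional means on cell $i$. Then $|g-g_i|\le I+I_i$ on that cell, and $|g_i-g_{i+1}|\le I_i+I_{i+1}$. The cell masses are unimodal, so they do not decrease on the way to a heaviest cell. Summing the inequalities along these routes proves (16).

**Step 3: fixed $\theta$.** Fix an interior $\theta$, and let $X^\circ_\theta$ be the corresponding section of $X^\circ$. Write $\bar J(\theta)=\int J\,d\pi_\theta$. We show that
$$
\inf_c\int_{X^\circ_\theta}|u-c|\,d\pi_\theta\le N^C\bar J(\theta).\tag{17}
$$

Let $R=N^4$ and $V=[\delta_1,N^6]^{n-1}$. Let $V_j$ be the same box with its $j$th side extended to $[0,N^6]$. For $h\in\mathcal H^{R+2N}$, the marginal densities of $\mathsf G_h$ are at most $A$, and their means sum to at most $R+2N$. Hence $\mathsf G_h(V)\ge1-1/N$.

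Evaluating functions at the topology of $h$, let $g(h)$ be the mean of $u$ under $\mathsf G_h(\cdot\mid V)$, and let $J_h=\int J\,d\mathsf G_h$. Resample the coordinates one at a time, using (14) and (16). This gives
$$
\int_{V_j}|u-g(h)|\,d\mathsf G_h\le N^CJ_h\qquad\text{for each }j.\tag{18}
$$

Suppose $h\sim h'$ by move 2 or 3. They have the same topology, and $\sum_j|M_j-M_j'|\le2A_0$. Gamma densities $p,p'$ with equal rate and shapes $a\ge1$ and $a+r$ satisfy $\int p'^2/p\le4^r$. By Cauchy–Schwarz, $\int\min(p,p')\ge1/(1+4^r)$. So $\mathsf G_h$ and $\mathsf G_{h'}$ share mass at least $1/A$ on $V$, and (18) gives
$$
|g(h)-g(h')|\le N^C(J_h+J_{h'}).
$$

Suppose instead that $h\sim h'$ by move 1 at level $j$. Then $M_j=0$, $\mathsf G_h=\mathsf G_{h'}$ and $w(h)=w(h')$. The slab $\Sigma=V_j\cap\{y_j\le\delta_3\}$ has mass at least $\delta_3/4$. Writing $E,E'$ for the two topologies,
$$
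|g(h)-g(h')|\le N^C\Big(J_h+J_{h'}+\int_\Sigma|u(E,\mathbf y,\theta)-u(E',\mathbf y,\theta)|\,d\mathsf G_h\Big).
$$
The mixture components with topology $E$ and $M_j=0$ decrease in $y_j$, so their combined density is at most $\pi_\theta(\mathbf x^0)$. Thus (15) controls the weighted sum of the slab integrals.

Each history has at most $5N$ neighbors, and $\sum_hw(h)J_h/q(D)=\bar J(\theta)$. Altogether,
$$
\sum_{h\sim h'\in\mathcal H^{R+2N}}\frac{\min\{w(h),w(h')\}}{q(D)}\,|g(h)-g(h')|\le N^C\bar J(\theta).
$$
Let $c$ be a $w$-weighted median of $g$ on $\mathcal H^R$. Applying Theorem 2 to the level sets of $g$ and integrating yields
$$
\sum_{h\in\mathcal H^R}\frac{w(h)}{q(D)}\,|g(h)-c|\le N^C\bar J(\theta).\tag{19}
$$

If all $y_j\le2N^2$, then (10) bounds the conditional mean length of the history by $R/2$. At such points, histories in $\mathcal H^R$ supply at least half of the density. So (18) and (19) bound the part of the integral in (17) over this region.

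For $y_j\ge N^2$, (10) gives $\partial_j\log\pi\le-1/2$. Move a point with $y_j>2N^2$ down by $N^2$, in steps of length $\delta_3$. The density increases along the way, in total by a factor of at least $e^{N^2/2}$. By (14),
$$
\int_{X_\theta^\circ\cap\{y_j>2N^2\}}|u-c|\,d\pi_\theta\le N^C\bar J(\theta)+e^{-N^2/2}\int_{X^\circ_\theta}|u-c|\,d\pi_\theta .
$$
Summing over $j$ and absorbing the last term proves (17).

**Step 4: varying $\theta$.** Let $c(\theta)$ be the least median of $u$ under $\pi_\theta(\cdot\mid X_\theta^\circ)$, which attains the infimum in (17). By (2), $\pi_\theta(X^\circ_\theta)\ge1/2$.

For interior values with $|\theta-\theta'|\le\delta_3$, the densities $\pi_\theta$ and $\pi_{\theta'}$ are within a factor of 2, by (10). Thus (14) and (17) give
$$
|c(\theta)-c(\theta')|\le N^C\big(\bar J(\theta)+\bar J(\theta')\big).
$$
The marginal density of $\theta$ is proportional to $\pi_0(\theta)q(D)$. By Proposition 3, it is within a factor $N^C$ of a probability density proportional to $e^{b\theta}$, for some real $b$. Apply (16) to $c(\theta)$ with that density, restricted to interior values. Combining the result with (17) and (13) proves (12).

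Taking $u$ to be an indicator shows that $\mathsf K$ has conductance at least $N^{-C}$. By [LS88], its spectral gap is also at least $N^{-C}$.

**Step 5: the semigroup.** We use Wei's theorem [Wei21, Theorem 1.3]. If $L$ generates a strongly continuous contraction semigroup on a complex Hilbert space, then
$$
\|e^{tL}\|\le5e^{-t\Psi},\qquad\Psi=\inf\{\|(L-i\omega)f\|:\omega\in\mathbb R,\ f\in\mathrm{Dom}(L),\ \|f\|=1\}.
$$
We apply it on the mean-zero subspace. Take $f,\omega$ as in the infimum, and put $\epsilon=\|(L-i\omega)f\|_2$. We may assume $\epsilon\le\gamma/2$.

By (11), $\|f-\Pi f\|_2^2\le\epsilon/(2\gamma)\le1/4$. Hence $\langle f,\mathcal Ff\rangle\ge1/2$. The operator $\mathcal FL$ is symmetric, so $\langle Lf,\mathcal Ff\rangle$ is real. Taking the imaginary part of $\langle(L-i\omega)f,\mathcal Ff\rangle$ gives $|\omega|\le2\epsilon$, and so $\|Lf\|_2\le3\epsilon$.

For the stationary process $Z$ and $t\le1$, it follows that
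$$
\mathbb E|f(Z_t)-f(Z_0)|^2=2\,\mathrm{Re}\langle f,f-T_tf\rangle\le6\epsilon .
$$
Therefore the Dirichlet form of $\mathsf K$ at $\Pi f$ is at most $A\epsilon$, while the variance of $\Pi f$ is at least $3/4$. Step 4 gives $\epsilon\ge N^{-C}$. Since $N^C\le An^C$, this proves the $L^2$ bound.

For the stated initial law, every branch has length at least $1/\binom n2$. Since $Q_{ab}(t)\ge\min(t,1)^K/A$, we have $\mathcal L\ge e^{-An\log n}$ on its support. There are at most $n^{2n}$ ranked topologies, so the initial density with respect to $\tilde\pi$ is at most $e^{An\log n}$. Applying the $L^2$ bound to $T_t^*$ and enlarging $C$ gives the total variation estimate.

Finally, let $\mathsf M$ be a $\pi$-reversible kernel on positions, and let $L'=L+\kappa(\mathsf M-I)$. Suppose $\|(L'-i\omega)f\|_2=\epsilon$ for a mean-zero unit vector $f$. Then $\kappa\langle f,(I-\mathsf M)f\rangle\le\epsilon$, whence $\|\kappa(I-\mathsf M)f\|_2^2\le2\kappa\epsilon$. Thus
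$$
N^{-C}\le\|(L-i\omega)f\|_2\le\epsilon+\sqrt{2\kappa\epsilon},
$$
and Wei's theorem gives the same conclusions for $L'$. ∎
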